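# Exploration by the Mean Reward Bonus: Optimistic Initialization for Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimistic optimization (BOO) explores by choosing the model that maximizes its optimal value plus a weighted log-posterior density. The value term makes this objective non-concave, so Wu et al. add the model's average reward to help gradient ascent leave local optima. They test this *mean reward bonus* in tabular problems and raise the concern that it may not scale. This paper asks whether the bonus explores by itself when the model generalizes across actions. Without the value term, the method is greedy play on a kernel ridge regression with a raised prior mean. We prove that in bandits it has square-root regret up to the resolution of the kernel, with no realizability assumption. With Fourier features, it attains the minimax rate up to logarithmic factors for Hölder smoothness at most two, in every dimension. We also bound the regret of arbitrary local optima of the full objective, obtain a slower rate under unknown transitions, and show that a large bonus and a fine kernel are both needed.

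## 1 Introduction

A reinforcement learning (RL) agent must try actions that its current model undervalues. Most provably efficient agents do so by quantifying uncertainty, through confidence sets or posterior samples. Reward-biased methods [1–4] instead tilt the model fit toward high optimal values. Their guarantees require a global maximizer of an objective that is generally not concave.

Wu et al. [1] observe that gradient ascent on their BOO objective stalls, because the model becomes optimistic only about what the policy already visits. One of their remedies is to add the model's reward averaged over the uniform distribution. This term is linear in the model and does not involve the policy. It appears in their best-performing variant but plays no part in their theory. We therefore ask whether the value term can be deleted, leaving the bonus to explore alone.

In a tabular model, the bonus raises the estimate of an action tried $n$ times by an amount proportional to $1/(n+1)$, which is a familiar mechanism. With function approximation, an observation of one action changes the bonus everywhere. The bonus then has no guaranteed sign, and it need not dominate the estimation error, so the usual analysis of optimism does not apply.

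We show that the bonus explores nonetheless, because greedy play keeps the fitted reward nearly constant. We make three contributions.

- We bound the bandit regret of the bonus alone, and of every local optimum of BOO with the bonus. With Fourier features, the bonus alone has regret $\tilde O(K^{(d+\beta)/(d+2\beta)})$ over $K$ episodes for $\beta$-Hölder rewards in dimension $d$, where $0<\beta\le2$. This exponent is optimal.
- We prove that the bonus alone explores Markov decision processes (MDPs) with unknown transitions, finitely many states and continuous actions. The regret is sublinear, and polynomial in the horizon and the number of states.
- We identify two failures. A bonus of the order used in [1] permits regret $\Omega(K/\log K)$ with two actions. With affine features, no bonus schedule prevents linear regret.

## 2 Preliminaries

This section fixes the learning problem and recalls the BOO objective.

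### 2.1 Reinforcement Learning with Kernel Models

An agent plays $K\ge3$ episodes of horizon $H$ from a fixed state $s_1$, using policy $\pi_k$ in episode $k$. Its regret is

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

Outside Section 4.3 we take $H=1$. The agent then chooses $a_k$ in a compact metric space $\mathcal A$ and observes $r_k=\bar R(a_k)+\eta_k$. The mean reward $\bar R:\mathcal A\to[0,1]$ is measurable, and $\eta_k$ is 1-sub-Gaussian given $a_k$ and the past.

The agent models rewards in the reproducing kernel Hilbert space $(\mathcal F,\langle\cdot,\cdot\rangle)$ of a continuous kernel $G$. Let $U$ be a probability measure on $\mathcal A$, and write $U(f)=\int f\,dU$.

**Assumption 1 (Homogeneous kernel).** *There is a number $D<\infty$ such that $G(a,a)\le1$ and $\int G(a,a')\,U(da')=1/D$ for every $a$.*

For uniform $U$, this holds for normalized stationary kernels on a torus with nonzero integral. It also holds for the identity kernel on a finite set, with $D=|\mathcal A|$. We assume it throughout. It implies $D\ge1$ and

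$$|f(a)|\le\|f\|,\qquad \mathbf 1\in\mathcal F,\qquad \langle f,\mathbf 1\rangle=D\,U(f),\qquad \|\mathbf 1\|^2=D. \tag{1}$$

The information gain is $\gamma_K=\max_{a_1,\dots,a_K}\log\det\big(I+[G(a_i,a_j)]_{i,j}\big)$. The notation $\tilde O$ hides logarithmic factors.

### 2.2 BOO with the Mean Reward Bonus

Take a Gaussian prior with covariance $G$ and a Gaussian surrogate likelihood of unit variance. After division by its multiplier $\lambda_k$, the BOO objective with the bonus of [1, Section 5.2.1] is

$$J_k(f)=w_k\max_a f(a)+b_kU(f)-\frac12\sum_{i<k}\big(f(a_i)-r_i\big)^2-\frac12\|f\|^2. \tag{2}$$

The deterministic weights $w_k=1/\lambda_k$ and $b_k\ge0$ multiply the value term and the bonus. The rates in [1] correspond to $w_k\asymp\sqrt k$ and $b_k=O(\log k)$. We also allow $w_k=0$.

## 3 Related Work

Reward-biased estimation originates with Kumar and Becker [2]. Its regret analyses, including those for bandits [3], BOO [1] and maximize-to-explore [4], concern global maximizers. Implementations with large models use gradient steps [5]. Theorem 4.1 applies to local maximizers.

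Optimistic initialization is known to explore in tabular MDPs [6, 7] and factored MDPs [8], where estimates are formed from visit counts. We borrow from Szita and Lőrincz [7] the observation that a large $1/n$ bonus covers a $1/\sqrt n$ error up to a small slack. Kolter and Ng [9] show that a bonus decaying faster than $1/\sqrt n$ can miss the optimal policy, and Proposition 5.1 is a quantitative version of this for (2). Rashid et al. [10] argue that generalization destroys optimistic initialization in neural networks, and they restore optimism with separate counts. We know of no earlier regret bound for optimistic initialization of a kernel regression.

The minimax rates for Hölder and Matérn bandits are known [12–14]. Algorithms that attain them use discretization, local models or separated samples [12, 13, 17]. Greedy play on a discretization has a sublinear but suboptimal bound [11]. For GP-UCB [15] with Matérn smoothness $\nu$, Whitehouse et al. [16] prove the exponent $(\nu+2d)/(2\nu+2d)$. For $\nu=1/2$ and $\nu=3/2$, we reach the optimal exponent by greedy play on one regression, without using its variance. Our kernel is chosen by the learner and is not the Matérn kernel.

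Our potential function adapts the analysis of the second-order perceptron [18]. We use greediness as herding [19] does, through the fact that a maximum dominates an average. In the tabular case, the resulting allocation resembles inverse gap weighting [20].

## 4 Exploration by the Mean Reward Bonus

This section interprets the bonus, states its regret in bandits, and then allows unknown transitions.

### 4.1 The Bonus as Optimistic Initialization

> **Algorithm 1** Local BOO with the mean reward bonus
>
> 1: **for** episode $k=1,\dots,K$ **do**
> 2: &emsp; Take any local maximizer $\tilde f_k$ of $J_k$
> 3: &emsp; Play any $a_k\in\arg\max_a\tilde f_k(a)$

When $w_k=0$, the objective is strictly concave. By (1), its maximizer minimizes

$$\sum_{i<k}\big(f(a_i)-r_i\big)^2+\Big\|f-\frac{b_k}{D}\mathbf 1\Big\|^2.$$

The agent is therefore greedy with respect to the Gaussian process posterior mean under the constant prior mean $b_k/D$.

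### 4.2 Regret in Bandits

We do not require $\bar R$ to lie in or near $\mathcal F$. We require only a nonnegative bump concentrated on near-optimal actions.

**Definition 1 (Resolution).** The kernel *resolves* a function $F$ at accuracy $\varepsilon\ge0$ if there is a probability measure $\mu$ on $\mathcal A$ such that $\psi=\int G(\cdot,a)\,\mu(da)$ is nonnegative and

$$\psi(a)\le 1/K\quad\text{whenever}\quad F(a)<\sup F-\varepsilon.$$

For a nonnegative kernel, one may take $\mu$ to be a point mass at an optimal action. In particular, the identity kernel resolves every function at accuracy zero. The agent does not need to know $\mu$ or $\varepsilon$.

**Theorem 4.1 (Regret of the mean reward bonus).** *Suppose that $G$ resolves $\bar R$ at accuracy $\varepsilon$. Let $L=2\log K$, $b_k=\sqrt{DLk}$ and $0\le w_k\le w$. Then Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le4\varepsilon K+\sqrt{1+w}\,\Big(7\sqrt{K\gamma_K}+13\sqrt{KDL^3}\Big)+3.$$

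The bound is best at $w=0$, where the value term is absent. With the value weight of [1], every sequence of local optima has regret $\tilde O(\varepsilon K+K^{3/4}\sqrt{\gamma_K+D})$.

The proof, in Appendix B, has three steps.

1. Stationarity in the direction $\psi$ shows that the maximum of the fit is nearly as large as the optimal reward. The fit may still be pessimistic at the optimal action itself.
2. Each greedy observation therefore tends to pull the highest point of the fit down. This keeps the fit close to the constant function $\sup\bar R$ in the empirical norm.
3. Stationarity in the direction $\mathbf 1$ shows that the residuals sum to about $b_k$. For a fit close to $\sup\bar R$, this sum is the regret up to noise.

To apply the theorem, let $\mathcal A=\mathbb R^d/\mathbb Z^d$ with uniform $U$. Call a continuous, possibly vector-valued function $F$ *$\beta$-smooth*, for $0<\beta\le2$, if there is $C\ge1$ with

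$$|F(a+u)+F(a-u)-2F(a)|\le C|u|_\infty^\beta\quad\text{for all }a,u. \tag{3}$$

Hölder functions of order $\beta$ satisfy (3). For an integer $n\ge1$, put $q=\lceil\log K\rceil$ and $D=(2qn+1)^d$, and define

$$G_n(a,a')=\frac1D\sum_{j\in\mathbb Z^d,\ |j|_\infty\le qn}e^{2\pi\mathrm i\,j\cdot(a-a')}.$$

This kernel has global support and takes both signs.

**Corollary 4.2 (Minimax rate).** *Let $\bar R$ be $\beta$-smooth. Use $G_n$ with $n=\lceil K^{1/(d+2\beta)}\rceil$, the weights $w_k=0$, and $b_k$ as in Theorem 4.1. Then*

$$\mathrm{Regret}(K)=\tilde O\big(K^{(d+\beta)/(d+2\beta)}\big).$$

The substitution $x_l=\cos2\pi a_l$ transfers this result to Hölder functions on $[-1,1]^d$, including those maximized on the boundary. After rescaling rewards, it covers Matérn balls of smoothness $\nu\in(0,2)\setminus\{1\}$, which embed in Hölder balls of order $\nu$. The exponent matches the known lower bounds [12–14].

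### 4.3 Regret with Unknown Transitions

Now let there be $S$ states, an arbitrary horizon $H$, and rewards in $[0,1]$. Following [1], encode the next state as a one-hot vector. The model function at state $s$ and period $h$ is then

$$M_{s,h}(a)=\big(\bar R_h(s,a),P_h(\cdot\mid s,a)\big)\in\mathbb R^{1+S}.$$

> **Algorithm 2** Planning with the mean reward bonus alone
>
> 1: **for** episode $k=1,\dots,K$ **do**
> 2: &emsp; For each $(s,h)$, fit each coordinate of $f_{k,s,h}$ to past visits by (2), with no value term. Use bonus weight $b$ for the reward and zero for the other coordinates
> 3: &emsp; Set $V_{k,H+1}=0$. For $h=H,\dots,1$, set $Q_{k,h}(s,a)=f_{k,s,h}(a)\cdot(1,V_{k,h+1})$, and let $V_{k,h}(s)$ be $\max_aQ_{k,h}(s,a)$ clipped to $[0,H]$
> 4: &emsp; Execute a greedy policy for $Q_k$

**Theorem 4.3 (Regret with unknown transitions).** *Let $0<\varepsilon\le1$, $\Lambda=H\sqrt{2S}$ and $\iota=\log(SHK)$. Suppose that, for every $(s,h)$:*

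1. *$G$ resolves $Q_h^*(s,\cdot)$ at accuracy $\varepsilon$;*
2. *some $\tilde M\in\mathcal F^{1+S}$ satisfies $\|\tilde M\|^2\le2D$ and $\sup_a|\tilde M(a)-M_{s,h}(a)|\le\varepsilon/\Lambda$.*

*Then Algorithm 2 with $b=3DH^2\iota/\varepsilon$ satisfies*

$$\mathrm{Regret}(K)=O\Big(\varepsilon HK+\sqrt{H^5SDK\iota/\varepsilon}+H^2S\sqrt{K(D+\gamma_K)}\Big).$$

Here $|\cdot|$ is the Euclidean norm, and squared Hilbert norms are summed over coordinates.

**Corollary 4.4 (Smooth MDPs).** *Suppose that every $M_{s,h}$ is $\beta$-smooth with a known constant $C$. Using $G_n$ with $n=\lceil K^{1/(d+3\beta)}\rceil$ and a suitable $b$, Algorithm 2 has regret $\mathrm{poly}(S,H,C)\,\tilde O(K^{(d+2\beta)/(d+3\beta)})$.*

The proofs are in Appendices C and D. This exponent is worse than the bandit exponent, and we do not know whether it is tight for Algorithm 2. The regression targets now change with the value estimates, which prevents our use of a fixed constant comparator.

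## 5 Failure Modes

This section shows that neither the larger bonus nor the resolution condition can be dropped. Both results include the case $w_k=0$, and both are proved in Appendix E.

### 5.1 A Small Bonus

**Proposition 5.1 (Necessary bonus scale).** *Take two actions, uniform $U$ and the identity kernel. Let $w_k\ge0$ and $0\le b_k\le b$, where $b\ge1$. There are a bandit and a choice of local maximizers for which*

$$\mathrm{Regret}(K)\ge\frac{K-2b^2}{50b}.$$

A logarithmic bonus thus permits regret $\Omega(K/\log K)$. A guarantee of $\tilde O(\sqrt K)$ at all local optima requires $b\ge\sqrt K/\mathrm{polylog}(K)$. This does not conflict with the theorem of [1], which concerns global optima.

### 5.2 A Coarse Kernel

**Proposition 5.2 (Affine features).** *Let $\mathcal A=\{(\pm1,0),(0,\pm1)\}$, with uniform $U$ and $G(a,a')=(1+a\cdot a')/2$. Let $\bar R(a)=1/2+\Delta a^{(2)}$ with $0<\Delta\le1/2$, and let the noise be standard Gaussian. For all schedules $w_k,b_k\ge0$, some run of Algorithm 1 has regret $\Delta K$. If $w_k\equiv0$, this happens almost surely whenever the initial tie is broken in favor of $(1,0)$.*

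Here $\bar R\in\mathcal F$, and $\mu=U$ gives resolution $\varepsilon=2\Delta$. The term $\varepsilon K$ in Theorem 4.1 is therefore tight up to a constant, even for a correctly specified three-dimensional model.

## 6 Conclusion

The mean reward bonus is an exploration method in its own right. At scale $\sqrt k$, it allows the non-concave term of BOO to be deleted in bandits, and it is minimax optimal up to logarithmic factors for Hölder smoothness at most two. Its guarantee depends on the kernel's ability to isolate good actions, and a correct model alone does not suffice. Higher smoothness, the optimal rate under unknown transitions, and generalization across states remain open.

# Appendix

## A Ridge Regression with a Bonus

For a sequence of actions, define

$$\langle f,g\rangle_k=\langle f,g\rangle+\sum_{i\le k}f(a_i)g(a_i),$$

with norm $\|\cdot\|_k$. Let $p_k$ represent evaluation at $a_k$, so that $\langle p_k,g\rangle_{k-1}=g(a_k)$. Put

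$$\sigma_k^2=p_k(a_k)=\|p_k\|_{k-1}^2,\qquad \ell_k=\frac{\sigma_k^2}{1+\sigma_k^2}.$$

By (1), we have $\sigma_k\le1$, $\ell_k\le1/2$ and $|U(p_k)|\le\sigma_k$. The standard identity $\sum_k\log(1+\sigma_k^2)=\log\det(I+[G(a_i,a_j)])$ [15] gives $\sum_{k\le K}\ell_k\le\gamma_K$.

The first lemma is the usual recursive least-squares identity.

**Lemma A.1 (One observation).** *If $\langle e^+,g\rangle_k=\langle e,g\rangle_{k-1}+y\,g(a_k)$ for all $g\in\mathcal F$, then*

$$\|e^+\|_k^2-\|e\|_{k-1}^2=\ell_ky^2-(1-\ell_k)e(a_k)^2+2(1-\ell_k)e(a_k)y.$$

*Proof.* Put $\theta=(1-\ell_k)(y-e(a_k))$. Substitution shows that $e^+=e+\theta p_k$ and $e^+(a_k)=y-\theta$. Taking $g=e^+$ gives

$$\|e^+\|_k^2=\|e\|_{k-1}^2+\theta e(a_k)+y(y-\theta)=\|e\|_{k-1}^2+y^2-(1-\ell_k)(y-e(a_k))^2.\qquad\square$$

**Lemma A.2 (Stationarity).** *Let $\tilde f_k$ be a local maximizer of $J_k$, and let $a_k$ maximize $\tilde f_k$. For all $g\in\mathcal F$,*

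$$\langle\tilde f_k,g\rangle_{k-1}=w_kg(a_k)+b_kU(g)+\sum_{i<k}r_ig(a_i). \tag{4}$$

*Moreover, any $\psi$ as in Definition 1 satisfies $0\le\psi\le1$ and*

$$\Big(1+\sum_{i<k}\psi(a_i)\Big)\max\tilde f_k\ge\frac{b_k}{D}+\sum_{i<k}\psi(a_i)r_i. \tag{5}$$

*Proof.* Replace $\max f$ in (2) by $f(a_k)$. The resulting concave quadratic lies below $J_k$ and agrees with it at $\tilde f_k$. Hence $\tilde f_k$ maximizes this quadratic, and (4) is its first-order condition.

Assumption 1 gives $\psi\le1$ and $U(\psi)=1/D$. Also $\langle\tilde f_k,\psi\rangle=\int\tilde f_k\,d\mu\le\max\tilde f_k$. Taking $g=\psi\ge0$ in (4) proves (5). $\square$

## B Bounding the Bandit Regret

Let $f_k$ be the maximizer of (2) with the same data and no value term. By (4), $\tilde f_k=f_k+w_kp_k$. Write

$$v^*=\sup\bar R,\quad \Delta_k=v^*-\bar R(a_k),\quad e_k=f_k-v^*\mathbf 1,\quad m_k=e_k(a_k),\quad \alpha_k=\sqrt{DL/k}.$$

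Fix $\psi$ from Definition 1, and put $N_k=\sum_{i<k}\psi(a_i)$. We use $L\ge2$ and $1+\log K\le L$ throughout.

### B.1 Concentration of the Noise

**Lemma B.1 (Good event).** *With probability at least $1-3/K$, the following hold for all $k\le K$:*

$$-\sum_{i<k}\psi(a_i)\eta_i\le\alpha_kN_k+\frac{L}{2\alpha_k},\qquad \sum_{i\le k}\eta_i\le\sqrt{2kL}, \tag{6}$$

$$\sum_{i\le k}(1-\ell_i)\Big(2m_i\eta_i-\frac{m_i^2}{2}\Big)\le4L,\qquad \sum_{i\le k}\ell_i\eta_i^2\le2\gamma_K+2L. \tag{7}$$

*Proof.* If each $c_i$ is determined before $\eta_i$ is observed, then $\exp\sum_i(c_i\eta_i-c_i^2/2)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}=K^{-2}$.

For each fixed $k$, the choices $c_i=-2\alpha_k\psi(a_i)$ and $c_i=\sqrt{2L/k}$ give (6), using $\psi^2\le\psi$. The choice $c_i=(1-\ell_i)m_i/2$ gives the first part of (7).

A 1-sub-Gaussian variable satisfies $\mathbb E e^{\ell\eta^2/2}\le(1-\ell)^{-1/2}\le e^\ell$ for $0\le\ell\le1/2$. Thus $\exp\sum_i\ell_i(\eta_i^2/2-1)$ is also a supermartingale, which gives the second part of (7). The total failure probability is at most $(2K+2)/K^2\le3/K$. $\square$

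We work on this event until the last line of Appendix B.

### B.2 Optimism of the Maximum

**Lemma B.2 (Approximate optimism).** *For all $k\le K$, we have $m_k\ge-\varepsilon-\alpha_k-w\sigma_k^2$.*

*Proof.* Definition 1 gives $\sum_{i<k}\psi(a_i)\Delta_i\le\varepsilon N_k+1$. Since $b_k/D=L/\alpha_k$ and $v^*\le1$, equations (5) and (6) yield

$$(1+N_k)\big(\max\tilde f_k-v^*\big)\ge\frac{L}{2\alpha_k}-2-(\varepsilon+\alpha_k)N_k.$$

Consequently,

$$(1+N_k)\big(\max\tilde f_k-v^*+\varepsilon+\alpha_k\big)\ge\frac{L}{2\alpha_k}+\alpha_k-2\ge\sqrt{2L}-2\ge0.$$

Finally, $\max\tilde f_k-v^*=m_k+w_k\sigma_k^2$. $\square$

### B.3 Flatness of the Fit

Put $b_0=0$ and $y_i=r_i-v^*=\eta_i-\Delta_i$. For $k\ge0$, define $e_k^+\in\mathcal F$ by

$$\langle e_k^+,g\rangle_k=(b_k-Dv^*)U(g)+\sum_{i\le k}y_ig(a_i), \tag{8}$$

and let $W_k=\|e_k^+\|_k^2$. This is the squared distance between the fit after $k$ observations and the constant $v^*$. In particular, $W_0=D(v^*)^2\le D$.

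**Lemma B.3 (Greedy play flattens the fit).** *For all $k\le K$,*

$$W_k\le(1+w)(6\gamma_K+9DL^2)+2\sum_{i\le k}(\varepsilon+\alpha_i)\Delta_i.$$

*Proof.* By (1) and (4),

$$\langle e_k,g\rangle_{k-1}=(b_k-Dv^*)U(g)+\sum_{i<k}y_ig(a_i).$$

Set $\delta_k=b_k-b_{k-1}$. Then $0\le\delta_k\le\alpha_k$, so $\sum_{k\le K}\delta_k^2\le DL^2$.

We first account for the increase in the bonus. Since $\langle e_k-e_{k-1}^+,g\rangle_{k-1}=\delta_kU(g)$,

$$\|e_k\|_{k-1}^2-W_{k-1}\le2\langle e_k-e_{k-1}^+,e_k\rangle_{k-1}=2\delta_kU(e_k).$$

Greediness gives $U(\tilde f_k)\le\tilde f_k(a_k)$, and therefore

$$U(e_k)\le m_k+w_k\big(\sigma_k^2-U(p_k)\big)\le m_k+2w\sigma_k.$$

Using $1-\ell_k\ge1/2$ and $\sigma_k^2\le2\ell_k$, the AM–GM inequality gives

$$\|e_k\|_{k-1}^2-W_{k-1}\le\tfrac12(1-\ell_k)m_k^2+(4+2w)\delta_k^2+4w\ell_k. \tag{9}$$

We next account for the observation. Lemma A.1 gives

$$W_k-\|e_k\|_{k-1}^2=\ell_ky_k^2-(1-\ell_k)m_k^2+2(1-\ell_k)m_k(\eta_k-\Delta_k).$$

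Here $y_k^2\le2+2\eta_k^2$. Since $0\le\Delta_k\le1$, Lemma B.2 gives

$$-2(1-\ell_k)m_k\Delta_k\le2(\varepsilon+\alpha_k)\Delta_k+2w\ell_k.$$

Adding (9), we obtain

$$\begin{aligned}W_k-W_{k-1}\le{}&(2+6w)\ell_k+2\ell_k\eta_k^2+(4+2w)\delta_k^2\\&+(1-\ell_k)\big(2m_k\eta_k-m_k^2/2\big)+2(\varepsilon+\alpha_k)\Delta_k.\end{aligned}$$

Sum over episodes and apply (7). Together with $W_0$, the terms not involving $\Delta_i$ total at most

$$(6+6w)\gamma_K+D+8L+(4+2w)DL^2\le(1+w)(6\gamma_K+9DL^2).\qquad\square$$

### B.4 Proof of Theorem 4.1

Let

$$\rho_k=\sum_{i\le k}\Delta_i,\qquad Z=\max_{k\le K}\frac{\rho_k}{\sqrt k},\qquad Y=\varepsilon\sqrt K+\sqrt{DL^3}.$$

Summation by parts gives

$$\sum_{i\le K}\frac{\Delta_i}{\sqrt i}=\frac{\rho_K}{\sqrt K}+\sum_{i<K}\rho_i\Big(\frac1{\sqrt i}-\frac1{\sqrt{i+1}}\Big)\le Z\Big(1+\sum_{i<K}\frac1{2i}\Big)\le ZL.$$

By Lemma B.3, it follows that $W_k\le(1+w)(6\gamma_K+9DL^2)+2ZY$.

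Take $g=\mathbf 1$ in (8). Since $\|\mathbf 1\|_k^2=D+k$, the Cauchy–Schwarz inequality and (6) give

$$\rho_k\le b_k+\sqrt{2kL}+\sqrt{(D+k)W_k}.$$

For $k\ge D$, we use this with $D+k\le2k$. For $k<D$, we use $\rho_k/\sqrt k\le\sqrt D$. Together they give

$$Z\le(1+\sqrt2)\sqrt{DL}+\sqrt{(1+w)(12\gamma_K+18DL^2)}+2\sqrt{ZY}.$$

Since $2\sqrt{ZY}\le Z/2+2Y$ and $L\ge2$,

$$Z\le4\varepsilon\sqrt K+\sqrt{1+w}\,\big(7\sqrt{\gamma_K}+13\sqrt{DL^3}\big).$$

On the good event, $\rho_K\le Z\sqrt K$. Its complement contributes at most $K\cdot3/K=3$ to the expectation. $\square$

## C Proof of Theorem 4.3

We use the standard decomposition into an optimism term and Bellman errors along the trajectory [21].

### C.1 Optimism

Fix $(s,h)$, and let $\psi$ resolve $Q_h^*(s,\cdot)$. For the $i$-th visit $(a_i,r_i,s_i')$ to this pair, put

$$\eta_i=r_i+V_{h+1}^*(s_i')-Q_h^*(s,a_i).$$

This variable is conditionally centered and lies in an interval of length $H$. Apply Hoeffding's lemma and Ville's inequality with parameter $8\varepsilon/H^2$, and take a union bound. With probability at least $1-1/K$, for all $(s,h)$ and at all times,

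$$-\sum_i\psi(a_i)\eta_i\le\varepsilon N+\frac{H^2\iota}{8\varepsilon},\qquad N=\sum_i\psi(a_i).$$

On this event, suppose that $V_{k,h+1}\ge V_{h+1}^*-c$ with $c\ge0$. By linearity, $Q_{k,h}(s,\cdot)$ is the scalar fit with bonus $b$ to the targets $r_i+V_{k,h+1}(s_i')$. Visits with gap above $\varepsilon$ contribute at most $H$ to the $\psi$-weighted sum of gaps. Hence (5) gives

$$\begin{aligned}(1+N)\max_aQ_{k,h}(s,a)&\ge\frac bD-H-\frac{H^2\iota}{8\varepsilon}+N\big(V_h^*(s)-2\varepsilon-c\big)\\&\ge(1+N)\big(V_h^*(s)-2\varepsilon-c\big),\end{aligned}$$

where the last step uses $b/D\ge2H+H^2\iota/(8\varepsilon)$. Clipping preserves this lower bound. By backward induction, $V_{k,1}(s_1)\ge V_1^*(s_1)-2\varepsilon H$.

Let $z_{k,h}=(1,V_{k,h+1})$, so that $|z_{k,h}|\le\Lambda$. Note that $V_{k,h}(s)\le\min\{H,\max(0,\max_aQ_{k,h}(s,a))\}$ and $M_{s,h}\cdot z_{k,h}\ge0$. Telescoping $V_{k,1}-V_1^{\pi_k}$ along the trajectory therefore yields

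$$\mathrm{Regret}(K)\le2\varepsilon HK+H+\mathbb E\sum_{k,h}\min\Big\{H,\big|Q_{k,h}(s_{kh},a_{kh})-M_{s_{kh},h}(a_{kh})\cdot z_{k,h}\big|\Big\}. \tag{10}$$

### C.2 Two Potentials

Fix $(s,h)$, index its visits by $i=1,\dots,t$, and put $\bar t=\mathbb Et$. We use the notation of Appendix A for these visits. Before visit $i$, write

$$Q_i=\tilde M\cdot z_i+e_i\cdot z_i+B_i.$$

Here $e_i$ is the ridge estimate without the bonus, minus $\tilde M$. The bonus function $B_i$ is defined by $\langle B_i,g\rangle_{i-1}=bU(g)$. Set

$$\Psi_i=\|B_i\|_{i-1}^2=bU(B_i)>0,\qquad \Phi_i=\|e_i\|_{i-1}^2,\qquad x_i=\Lambda|e_i(a_i)|.$$

Visit $i$ contributes at most $\min\{H,|B_i(a_i)|+x_i+\varepsilon\}$ to (10).

Lemma A.1 with $y=0$ gives

$$\Psi_{i+1}\le\Psi_i-B_i(a_i)^2/2. \tag{11}$$

Let $\xi_i$ be the observed reward and one-hot vector, minus $\tilde M(a_i)$. Its conditional mean has norm at most $\varepsilon/\Lambda$, and $|\xi_i|^2\le(\sqrt3+1/\sqrt2)^2\le6$. Applying Lemma A.1 to each coordinate, the conditional mean of $\Phi_{i+1}-\Phi_i$ is at most

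$$6\ell_i-|e_i(a_i)|^2/4+2\varepsilon^2/\Lambda^2.$$

Also $\Phi_1\le2D$. Let $\tau\le t+1$ be any index for which the event $\{i<\tau\}$ is decided before the outcome of visit $i$. Summing the conditional means gives

$$\mathbb E\Big[\Lambda^2\Phi_\tau+\frac14\sum_{i<\tau}x_i^2\Big]\le\mathcal E:=\Lambda^2(2D+6\gamma_K)+2\varepsilon^2\bar t. \tag{12}$$

### C.3 Summing the Bellman Errors

Let $\tau$ be the first $i\le t$ with $\Psi_i\le\max\{10bH,4\Lambda^2\Phi_i\}$, or $t+1$ if there is none.

The function $\tilde M\cdot z_i$ takes values in $[-\varepsilon,H+1+\varepsilon]$, so its oscillation is at most $4H$. Moreover,

$$|U(e_i\cdot z_i)|=\frac{|\langle B_i,e_i\cdot z_i\rangle_{i-1}|}{b}\le\frac{\Lambda\sqrt{\Psi_i\Phi_i}}{b}.$$

For $i<\tau$, the greedy inequality $Q_i(a_i)\ge U(Q_i)$ therefore implies

$$B_i(a_i)+x_i\ge\frac{\Psi_i}{2b}-4H\ge\frac{\Psi_i}{10b}\ge H.$$

Thus either $x_i\ge H/2$ or $B_i(a_i)\ge\Psi_i/(20b)$.

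- In the first case, the visit contributes at most $2x_i$ to (10).
- In the second case, (11) increases $1/\Psi_i$ by at least $1/(800b^2)$. The sequence $1/\Psi_i$ is nondecreasing and stays below $1/(10bH)$ before $\tau$. There are at most $1+80b/H$ such visits, and they contribute at most $H+80b$ in total.

For the remaining visits, (11) and the definition of $\tau$ give

$$\sum_{i=\tau}^tB_i(a_i)^2\le20bH+8\Lambda^2\Phi_\tau.$$

Apply (12) at $\tau$ and at $t+1$, and then use Cauchy–Schwarz. The expected contribution of $(s,h)$ is at most

$$H+80b+\varepsilon\bar t+4\sqrt{\bar t\,\mathcal E}+\sqrt{\bar t\,(20bH+8\mathcal E)}.$$

Over the $SH$ pairs, $\sum\bar t=HK$ and $\sum\sqrt{\bar t}\le H\sqrt{SK}$. Hence

$$\mathrm{Regret}(K)=O\Big(\varepsilon HK+SHb+H\sqrt{SKbH}+H^2S\sqrt{K(D+\gamma_K)}\Big).$$

If $Sb\le K$, the third term dominates the second. Otherwise, the third term exceeds the trivial regret bound $HK$. We may therefore drop $SHb$, and substituting $b$ completes the proof. $\square$

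## D Fourier Features

The space of $G_n$ consists of real trigonometric polynomials of degree at most $qn$ in each coordinate, with $\langle f,g\rangle=D\,U(fg)$. Assumption 1 holds. The Gram matrix has rank at most $D$ and trace $K$, so $\gamma_K\le D\log(1+K)$.

Consider the following power of the Fejér kernel:

$$\chi(u)=\prod_{l=1}^d\Big(\frac{\sin\pi nu_l}{n\sin\pi u_l}\Big)^{2q}\in\mathcal F,\qquad u\in[-\tfrac12,\tfrac12]^d.$$

It is even, takes values in $[0,1]$, and has $\chi(0)=1$. Since $|\sin\pi u_l|\ge2|u_l|$, we have $\chi(u)\le4^{-q}\le1/K$ whenever $|u|_\infty>1/n$.

Every Fourier coefficient of $\chi$ has modulus at most $U(\chi)$, so $1=\chi(0)\le D\,U(\chi)$. Thus $\psi_0=\chi/(D\,U(\chi))$ satisfies $0\le\psi_0\le\chi$. The measure $\mu_0=D\psi_0\,dU$ is a probability measure, and $\int G_n(\cdot,a)\,\mu_0(da)=\psi_0$.

**Proof of Corollary 4.2.** Let $a^*$ maximize a scalar $\beta$-smooth function $F$. Then

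$$F(a^*)-F(a^*+u)\le2F(a^*)-F(a^*+u)-F(a^*-u)\le C|u|_\infty^\beta.$$

Translating $\psi_0$ to $a^*$ shows that $G_n$ resolves $F$ at accuracy $Cn^{-\beta}$. Theorem 4.1 gives regret $\tilde O(Kn^{-\beta}+\sqrt{Kn^d})$, and the stated $n$ balances the two terms. $\square$

**Proof of Corollary 4.4.** For $M=M_{s,h}$, let $\tilde M(a)=\int M(a+u)\,\mu_0(du)$. Then $\tilde M\in\mathcal F^{1+S}$. Since $|M|^2\le2$, we have $\|\tilde M\|^2\le2D$.

The measure $\mu_0$ is symmetric and puts mass at most $D/K$ on $\{|u|_\infty>1/n\}$. By (3),

$$\sup_a|\tilde M(a)-M(a)|\le C(n^{-\beta}+D/K).$$

Also, $Q_h^*(s,\cdot)=M\cdot(1,V_{h+1}^*)$ is $\beta$-smooth with constant $\Lambda C$. Both hypotheses of Theorem 4.3 therefore hold with $\varepsilon=\Lambda C(n^{-\beta}+D/K)$. If this exceeds one, the trivial bound $HK\le\varepsilon HK$ applies instead.

In either case, the regret is $\mathrm{poly}(S,H,C)\,\tilde O(Kn^{-\beta}+n^d+\sqrt{Kn^{d+\beta}})$. Substituting $n$ proves the claim. $\square$

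## E Proofs of the Failure Modes

**Proof of Proposition 5.1.** Let action 1 have $\mathcal N(1/b,1)$ rewards, and let action 2 always give zero. Without the value term, the fit is

$$f_k(a)=\frac{b_k/2+\text{sum of past rewards of }a}{1+\text{number of past plays of }a}.$$

Choose $a_k\in\arg\max f_k$ and $\tilde f_k=f_k+w_kp_k$. If $w_k=0$, this is the global maximizer of $J_k$. If $w_k>0$, then $a_k$ is the unique maximizer of $\tilde f_k$. In that case $J_k$ agrees near $\tilde f_k$ with the quadratic in Lemma A.2, so $\tilde f_k$ is a local maximizer.

Draw the rewards of action 1 in advance, and let $t=\lceil b^2\rceil\le2b^2$. The first $t$ rewards sum to less than $-b/2$ with probability at least

$$\Pr\big(\mathcal N(0,1)<-\tfrac12-\sqrt2\big)>\tfrac1{50}.$$

On this event, $f_k(1)<0\le f_k(2)$ after $t$ plays of action 1, so that action is never played again. Each play of action 2 costs $1/b$. $\square$

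**Proof of Proposition 5.2.** Write $f(a)=\theta_0+\theta_1a^{(1)}+\theta_2a^{(2)}$, so that $\|f\|^2=2(\theta_0^2+\theta_1^2+\theta_2^2)$. Suppose that all earlier actions were $(\pm1,0)$. Then

$$J_k=\tilde J(\theta_0,\theta_1)-\theta_2^2+w_k\max\{|\theta_1|,|\theta_2|\},$$

where $\tilde J$ is a strictly concave quadratic.

If $w_k>0$, let $(\theta_0,\theta_1)$ maximize $\tilde J+w_k|\theta_1|$. The maximum cannot lie at the convex kink $\theta_1=0$. Thus $(\theta_0,\theta_1,0)$ is a local maximizer of $J_k$, and its greedy action is again $(\pm1,0)$.

If $w_k=0$, the unique maximizer has $\theta_2=0$. In the first episode all actions tie, and we choose $(1,0)$. For $k\ge2$, the coordinate $\theta_1$ is affine in the last reward, with coefficient a positive multiple of

$$(k+1)a_{k-1}^{(1)}-\sum_{i<k}a_i^{(1)}\ne0.$$

Hence $\theta_1\ne0$ almost surely, and the greedy action is again $(\pm1,0)$.

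By induction, every episode has mean reward $1/2$, while the optimal mean reward is $1/2+\Delta$. $\square$
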